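# Equilibrium Selection for Finite-Horizon Stochastic Games: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zardini, Ozdaglar, Shamma and Li proposed an actor–critic scheme that carries equilibrium selection rules from normal-form games to finite-horizon stochastic games. Their main theorem identifies the policies that survive as the noise vanishes. Its proof relies on mixing times and a concentration inequality for inhomogeneous Markov chains. We give a short proof that uses neither. The law of the actor and its empirical distribution obey the same approximate linear recursion, so one argument makes both converge. The printed statement needs a correction, which we also supply. Two regularity conditions used tacitly in the original proof cannot be dropped, and even with them the zero-noise limit may fail to exist. We prove the selection property for every accumulation point. We then prove that the limit exists under a further condition, which holds for both learning rules written out in the original paper.

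**Key words.** Stochastic games, equilibrium selection, stochastic stability, multi-agent reinforcement learning

## 1. Introduction

Stochastic games (SGs) [2] describe agents whose joint decisions drive a common state, as happens in traffic networks, power grids and robot teams. They are the usual model for multi-agent reinforcement learning, and learning algorithms are known to reach Nash equilibria in several classes of SGs (see, e.g., [3]). A game can have equilibria of very different quality, so it also matters which one is reached.

For normal-form games, this question is addressed by stochastic stability [4, 5]: one adds a small amount of noise and asks which outcomes keep positive probability as the noise is removed. Log-linear learning selects potential maximizers [6], and the rules of [7, 8] select efficient outcomes. For discounted stochastic teams, [9] combines log-linear learning with Q-learning. Zhang et al. [1] treat finite-horizon SGs and a general normal-form rule, which they run at every stage and state on payoffs supplied by a critic. Their main result [1, Theorem 2] says that the selected policy minimizes the stochastic potential of its own $Q$-functions.

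Most of the work in [1] goes into handling payoffs that are random and change at every iteration. The proof conditions on the path of the critic, bounds the mixing time of the resulting inhomogeneous chain, applies Paulin's concentration inequality [10], and sums the tail bounds [1, Lemmas 5–8]. We know of no other proof of the theorem. The closest general results are Mandl's law of large numbers for chains with convergent controls [11] and the adaptive Monte Carlo theorems of Fort, Moulines and Priouret [12]. Both obtain laws of large numbers from the Poisson equation, and [12] treats marginal distributions by a separate argument.

**Our contributions.** We replace this machinery by one lemma, which treats marginal distributions and time averages together. Its proof uses only the convergence of the powers of an ergodic matrix and the orthogonality of martingale differences. We also repair the statement of the theorem. Read literally, it is false, and Section 5 gives a counterexample to each of its three assertions. Two of the assertions hold under the conditions that the proof in [1] actually uses. The remaining one, existence of the zero-noise limit, requires an additional hypothesis, under which we prove it with a polynomial rate.

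The individual ingredients are classical. Approximate invariance of empirical frequencies is a standard martingale observation for Markov decision processes [13, 14]. Comparison with a frozen kernel over a fixed window appears, for example, in [15]. Tracking leading terms of perturbed chains is also familiar [17, 18]. As in [1], we use backward induction and the tree formula of [16].

## 2. Problem Settings and Preliminaries

### 2.1. The stochastic game model

There are $n$ agents, a horizon $H$, a finite state space $\mathcal S$ and a finite joint action space $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_n$. At stage $h$, agent $i$ earns $r_{i,h}(s,a)\in[0,1]$, and the next state has law $P_h(\cdot|s,a)$. A policy $\pi$ assigns a distribution $\pi_h(\cdot|s)$ on $\mathcal A$ to each stage and state. Its value functions are determined by $V^\pi_{i,H+1}=0$ and

$$
Q^\pi_{i,h}(s,a)=r_{i,h}(s,a)+\sum_{s'}P_h(s'|s,a)V^\pi_{i,h+1}(s'),\qquad
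V^\pi_{i,h}(s)=\sum_a\pi_h(a|s)Q^\pi_{i,h}(s,a). \tag{2.1}
$$

We write $Q_h^\pi(s)$ for the normal-form game $\{Q^\pi_{i,h}(s,\cdot)\}_{i=1}^n$. It lies in $\mathcal Q:=[0,H]^{n|\mathcal A|}$ and is a polynomial function of $\pi_{h+1},\dots,\pi_H$ alone. Distributions are row vectors, and $\|\cdot\|$ is the $\ell_1$ norm.

### 2.2. Informal statement of the main result

At a fixed noise level $\epsilon$, play converges in law to a policy $\pi^\epsilon$. As $\epsilon\to0$, this policy concentrates on the actions that the learning rule would select in the stage games formed by the limiting $Q$-functions. The table lists the three assertions of [1, Theorem 2] and what each requires beyond the printed hypotheses.

| Assertion | Further requirement | Status of the requirement in [1] | Counterexample without it |
|---|---|---|---|
| $\pi^\epsilon$ exists | Continuity in the payoffs | Used tacitly | Section 5(a) |
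| Selection as $\epsilon\to0$ | Also, constants uniform in the payoffs | Used tacitly | Section 5(b) |
| $\lim_{\epsilon\to0}\pi^\epsilon$ exists | Also, control of leading terms | Absent | Section 5(c) |

### 2.3. Equilibrium selection for normal-form games

Let $\mathcal X=\mathcal A\times\mathcal E$, where $\mathcal E$ is a finite set of hidden variables (a singleton if there are none). Fix $\epsilon_0\in(0,1)$. A *learning rule* assigns to each $\epsilon\in(0,\epsilon_0]$ and each game $q\in\mathcal Q$ a stochastic matrix $K^\epsilon(q)$ on $\mathcal X$, with entries $K^\epsilon(x,y;q)$.

**Example 1 (Log-linear learning [6]).** A uniformly chosen agent $i$ revises its action, choosing $a_i'$ with probability proportional to $\epsilon^{-q_i(a_i',a_{-i})}$.

**Example 2 ([7], in the form of [1, Example 2]).** Each agent has at least two actions and is either content or discontent. A discontent agent picks a uniform action. A content agent repeats its action with probability $1-\epsilon^c$, where $c\ge n$, and otherwise picks uniformly among its other actions. Let $a'$ be the new joint action. A content agent stays content if $a'=a$. In all other cases, agent $i$ becomes content with probability $\epsilon^{1-q_i(a')/(H+1)}$ and discontent otherwise. We divide by $H+1$ because the rule requires payoffs in $[0,1)$.

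The first two assumptions are those of [1].

**Assumption 1 (Ergodicity).** Every $K^\epsilon(q)$ is irreducible and aperiodic.

**Assumption 2 (Resistance).** For each $q$ there are resistances $R(x,y;q)\in[0,\infty]$ and constants $C_1,C_2>0$ such that, with $\epsilon^\infty=0$,

$$
C_1\epsilon^{R(x,y;q)}\le K^\epsilon(x,y;q)\le C_2\epsilon^{R(x,y;q)}\qquad\text{for all }x,y,\epsilon.
$$

**Definition 1 (Stochastic potential).** An *$x$-tree* is a directed graph on $\mathcal X$ in which $x$ has no outgoing edge, while every other vertex has exactly one and has a path to $x$. With $\mathcal T(x)$ the set of $x$-trees, put

$$
\gamma(x;q):=\min_{T\in\mathcal T(x)}\ \sum_{(y,z)\in T}R(y,z;q).
$$

**Assumption 3 (Tacit in [1]).** (a) For each $\epsilon$, the map $q\mapsto K^\epsilon(q)$ is continuous. (b) The constants $C_1,C_2$ do not depend on $q$.

Part (a) is a hypothesis of [1, Lemma 5], on which the original proof rests. Part (b) is used in the proof of [1, Lemma 4], which applies the same constants to games that vary with $\epsilon$.

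The last assumption is needed only for the existence of the zero-noise limit. Call a function of $\epsilon$ *power-like* if it is identically zero or equals $\kappa\epsilon^\alpha(1+O(\epsilon^\delta))$ as $\epsilon\to0$, for some $\kappa,\delta>0$ and $\alpha\in\mathbb R$. Say that $q^\epsilon$ *converges polynomially* if $q^\epsilon=q+O(\epsilon^\delta)$ for some $q$ and some $\delta>0$.

**Assumption 4 (Leading terms).** If $q^\epsilon\in\mathcal Q$ converges polynomially, then every entry of $K^\epsilon(q^\epsilon)$ is power-like.

## 3. Equilibrium selection for stochastic games: the main theorem

The scheme of [1] keeps a pair $X_h^{(t)}(s)=(a_h^{(t)}(s),\xi_h^{(t)}(s))\in\mathcal X$ for each stage and state. Let $\mathcal F_t$ be generated by all these pairs up to iteration $t$.

**Algorithm 1 ([1, Algorithm 3.1]).** Start from arbitrary $X_h^{(0)}(s)$, with $Q^{(0)}_{i,h}=r_{i,h}$ and $V^{(t)}_{i,H+1}=0$ for all $t$. For $t=0,1,\dots$ and $h=H,\dots,1$, perform the following steps for all $s,i,a$.

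1. *Actor.* Given $\mathcal F_t$, draw $X_h^{(t+1)}(s)$ from $K^\epsilon\big(X_h^{(t)}(s),\cdot\,;Q_h^{(t)}(s)\big)$.
2. *Critic.* Set

$$
V_{i,h}^{(t+1)}(s)=\frac1{t+1}\sum_{\tau=0}^{t}Q_{i,h}^{(\tau)}\big(s,a_h^{(\tau)}(s)\big),\qquad
Q_{i,h}^{(t+1)}(s,a)=r_{i,h}(s,a)+\sum_{s'}P_h(s'|s,a)V_{i,h+1}^{(t+1)}(s').
$$

The stage-$h$ estimates lie in $[0,H-h+1]$, so $Q_h^{(t)}(s)\in\mathcal Q$. This game is $\mathcal F_t$-measurable.

**Definition 2.** Let $\pi_h^{(t)}(\cdot|s)$ be the law of $X_h^{(t)}(s)$, and let $\pi^\epsilon:=\lim_{t\to\infty}\pi^{(t)}$ when the limit exists. A family of distributions on $\mathcal X$ acts as a policy through its marginals on $\mathcal A$.

**Theorem 1 ([1, Theorem 2], corrected).** *Let Assumptions 1–3 hold.*

*(i) For every $\epsilon$, the limit $\pi^\epsilon$ exists, and $\pi_h^\epsilon(\cdot|s)$ is the stationary distribution of $K^\epsilon(Q_h^{\pi^\epsilon}(s))$.*

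*(ii) Every accumulation point $\pi^*$ of $\pi^\epsilon$ as $\epsilon\to0$ satisfies, for all $h$ and $s$,*

$$
\pi_h^*(a,\xi|s)>0\quad\Longrightarrow\quad
\gamma\big(a,\xi;Q_h^{\pi^*}(s)\big)=\min_{a',\xi'}\gamma\big(a',\xi';Q_h^{\pi^*}(s)\big).
$$

*In particular, $\pi^*_h(\cdot|s)$ plays $a$ only if $(a,\xi)$ is a minimizer for some $\xi$.*

*(iii) If Assumption 4 also holds, then $\pi^*=\lim_{\epsilon\to0}\pi^\epsilon$ exists, and $\pi^\epsilon=\pi^*+O(\epsilon^\delta)$ for some $\delta>0$.*

**Corollary 1.** *For the rules of Examples 1 and 2, all three conclusions hold in every SG.*

The corollary is proved in Appendix A. The rule of [8], also mentioned in [1], stores benchmark payoffs in its hidden variable. How to run it with changing payoffs is not specified in [1], and we make no claim about it.

**Remark 1 (Games without ties).** Suppose that for some accumulation point $\pi^*$ and every $(h,s)$, all minimizers in (ii) share one action. Then the action marginals of $\pi^\epsilon$ converge without Assumption 4. Indeed, an accumulation point that plays like $\pi^*$ after stage $h$ has the same $Q_h$, so by (ii) it plays like $\pi^*$ at stage $h$. Backward induction and compactness give convergence.

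## 4. Proof of Theorem 1

**Key step: one recursion for laws and time averages.** The theorem concerns the law of the actor, whereas the critic sees its time averages. The following lemma handles both.

**Lemma 1.** *Let $K$ be an irreducible aperiodic stochastic matrix on $\mathcal X$ with stationary distribution $\sigma$. Let the states $X_t\in\mathcal X$ and the stochastic matrices $K_t$ be adapted to a filtration $(\mathcal F_t)$, with*

$$
\Pr(X_{t+1}=y\mid\mathcal F_t)=K_t(X_t,y),\qquad K_t\to K\ \text{ in probability}.
$$

*Then the law $\mu_t$ of $X_t$ tends to $\sigma$, and the empirical distribution $\nu_t$ of $X_0,\dots,X_{t-1}$ tends to $\sigma$ in probability.*

*Proof.* Let $e_t$ be the point mass at $X_t$, and write

$$
e_{t+1}-e_tK=d_t+m_t,\qquad d_t:=e_t(K_t-K),\quad m_t:=e_{t+1}-e_tK_t. \tag{4.1}
$$

Bounded convergence gives $\mathbb E\|d_t\|\to0$. Each coordinate of $(m_t)$ is a sequence of martingale differences bounded by $1$. These are orthogonal, so $\mathbb E\|\sum_{\tau<t}m_\tau\|\le|\mathcal X|\sqrt t$. Taking expectations in (4.1), and separately averaging it over time, gives

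$$
\mu_{t+1}-\mu_tK=\mathbb E\,d_t,\qquad
\nu_{t+1}-\nu_tK=\frac1t\Big(e_0-\nu_{t+1}+\sum_{\tau<t}(d_\tau+m_\tau)\Big).
$$

Thus both $u_t=\mu_t$ and $u_t=\nu_t$ satisfy $\mathbb E\|u_{t+1}-u_tK\|\to0$. Multiplication by $K$ does not increase the norm, so $\mathbb E\|u_{t+k}-u_tK^k\|\to0$ for each fixed $k$. Since $u_tK^k$ is a convex combination of the rows of $K^k$,

$$
\limsup_{t\to\infty}\mathbb E\|u_t-\sigma\|\le\max_x\|K^k(x,\cdot)-\sigma\|.
$$

The right side tends to $0$ as $k\to\infty$. ∎

**Fixed noise: proof of (i).** For $h=H,\dots,1$, define $\bar\pi_h(\cdot|s)$ to be the stationary distribution of $K^\epsilon(Q_h^{\bar\pi}(s))$. This is not circular, because $Q_h^{\bar\pi}$ involves only later stages. We show by backward induction that $\pi_h^{(t)}\to\bar\pi_h$ and that $V_{i,h}^{(t)}\to V_{i,h}^{\bar\pi}$ in probability.

Suppose the values converge at stage $h+1$, which is trivial for $h=H$. Fix $s$ and put $q=Q_h^{\bar\pi}(s)$. The critic update gives $Q_h^{(t)}(s)\to q$ in probability, hence in mean. By Assumption 3(a), Lemma 1 applies to $X_h^{(t)}(s)$ with $K_t=K^\epsilon(Q_h^{(t)}(s))$ and $K=K^\epsilon(q)$. So both $\pi_h^{(t)}(\cdot|s)$ and $\nu_t$ tend to $\bar\pi_h(\cdot|s)$. Finally,

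$$
\mathbb E\,\Big|V_{i,h}^{(t)}(s)-\sum_{a,\xi}\nu_t(a,\xi)\,q_i(a)\Big|\le\frac1t\sum_{\tau<t}\mathbb E\|Q_h^{(\tau)}(s)-q\|\to0.
$$

By (2.1), $V_{i,h}^{(t)}(s)\to V_{i,h}^{\bar\pi}(s)$ in probability. This closes the induction, and $\pi^\epsilon=\bar\pi$. ∎

**Vanishing noise: proof of (ii).** Put $q^\epsilon=Q_h^{\pi^\epsilon}(s)$. Part (i) and the classical tree formula, whose short proof is recalled in Appendix B, give

$$
\pi_h^\epsilon(x|s)=\frac{w^\epsilon(x;q^\epsilon)}{\sum_yw^\epsilon(y;q^\epsilon)},\qquad
w^\epsilon(x;q):=\sum_{T\in\mathcal T(x)}\prod_{(y,z)\in T}K^\epsilon(y,z;q)>0. \tag{4.2}
$$

There are finitely many trees, each with $|\mathcal X|-1$ edges. Assumptions 2 and 3(b) therefore give a constant $C$, independent of $\epsilon$ and $q$, with

$$
C^{-1}\epsilon^{\gamma(x;q)}\le w^\epsilon(x;q)\le C\epsilon^{\gamma(x;q)}.
$$

In particular, $\gamma(x;\cdot)$ is finite. It is also continuous, being the uniform limit of the continuous functions $\log w^\epsilon(x;\cdot)/\log\epsilon$.

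Let $\epsilon\to0$ along a sequence on which $\pi^\epsilon\to\pi^*$. Then $q^\epsilon\to q^*:=Q_h^{\pi^*}(s)$. If $\gamma(x;q^*)>\gamma(y;q^*)$ for some $y$, then

$$
\pi_h^\epsilon(x|s)\le\frac{w^\epsilon(x;q^\epsilon)}{w^\epsilon(y;q^\epsilon)}\le C^2\epsilon^{\gamma(x;q^\epsilon)-\gamma(y;q^\epsilon)}\to0,
$$

because the exponent has a positive limit. Hence $\pi_h^*(x|s)=0$. ∎

**Existence of the limit: proof of (iii).** Power-like functions are closed under products and under quotients with nonzero denominator. They are closed under sums because positive leading coefficients cannot cancel. A bounded power-like function is zero or has $\alpha\ge0$, so it converges polynomially.

Suppose that $\pi^\epsilon_{h+1},\dots,\pi^\epsilon_H$ converge polynomially, which is vacuous for $h=H$. Then so does $q^\epsilon=Q_h^{\pi^\epsilon}(s)$, since it is a polynomial in them. By Assumption 4 and (4.2), $\pi_h^\epsilon(x|s)$ is power-like. It is bounded, so it converges polynomially. Backward induction completes the proof. ∎

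**Remark 2 (Almost sure convergence).** The theorem needs only convergence of the critic in probability, but the same proof recovers the almost sure convergence in [1, Lemma 3]. If $K_t\to K$ almost surely, the strong law for bounded martingale differences gives $\nu_{t+1}-\nu_tK\to0$ almost surely. The remaining steps for $\nu_t$ and for the critic then apply path by path.

## 5. Case study: a two-stage game

One small game shows that none of Assumptions 3(a), 3(b) and 4 can be dropped from Theorem 1. Take one agent, one state, actions $\{0,1\}$, no hidden variable and $H=2$. Both actions pay $0$ at stage 1, and action $a$ pays $a$ at stage 2.

The learning rule ignores the current action. It plays $1$ with probability $p^\epsilon(u)\in(0,1)$, where $u$ is the payoff of action $0$ in the game it is given. Assumption 1 therefore holds.

After initialization, the stage-2 actions are independent Bernoulli variables with mean $p^\epsilon(0)$. Let $S_t=\sum_{\tau<t}a_2^{(\tau)}$. For $t\ge1$, both entries of $Q_1^{(t)}$ equal $S_t/t$, so

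$$
\pi_1^{(t+1)}(1)=\mathbb E\,p^\epsilon(S_t/t).
$$

If $p^\epsilon$ is continuous, it follows that $\pi_1^\epsilon(1)=p^\epsilon(p^\epsilon(0))$. Below we use $b(z)=\max\{0,1-|z-1|\}$. Note that $b(1)=1$ and that, for each fixed $z$, we have $b(z/\epsilon)=0$ for all small $\epsilon$.

**(a) Without continuity, $\pi^\epsilon$ need not exist.** Let $p^\epsilon(u)=2/3$ if $u$ is a dyadic rational, and $1/3$ otherwise. Assumptions 2 and 3(b) hold with all resistances zero. When $t$ is a power of two, $\pi_1^{(t+1)}(1)=2/3$. When $t$ is odd, $S_t/t$ is dyadic only if $S_t\in\{0,t\}$, an event whose probability tends to zero. Along odd $t$, therefore, $\pi_1^{(t+1)}(1)\to1/3$.

**(b) Without uniform constants, selection can fail.** Let

$$
p^\epsilon(u)=\tfrac13\big(\epsilon+b(3u/\epsilon)\big).
$$

This is continuous in $u$, and for fixed $u$ it equals $\epsilon/3$ once $\epsilon$ is small. So Assumptions 2 and 3(a) hold, and $\gamma(1;q)=1>0=\gamma(0;q)$ for every $q$. Nevertheless, $\pi_1^\epsilon(1)=p^\epsilon(\epsilon/3)=(1+\epsilon)/3\to1/3$.

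**(c) Under Assumptions 1–3, the zero-noise limit need not exist.** Let

$$
p^\epsilon(u)=\tfrac15\Big(2+\epsilon+\sin(1/\epsilon)\,b\big((5u-2)/\epsilon\big)\Big)\in\big[\tfrac15,\tfrac45\big].
$$

Assumptions 2 and 3 hold with all resistances zero. Here $p^\epsilon(0)=(2+\epsilon)/5$, so $\pi_1^\epsilon(1)=(2+\epsilon+\sin(1/\epsilon))/5$, which has no limit.

In this example $p^\epsilon(u)\to2/5$ for each fixed $u$. The rule is thus a regular perturbation in the sense of [5] in every fixed game. This is why Assumption 4 concerns payoffs that move with $\epsilon$.

## 6. Conclusions

The convergence of the actor–critic scheme of [1] follows from one approximate recursion, shared by the actor's law and its empirical distribution. The tree formula then identifies every zero-noise accumulation point, and it gives a limit when the rule has well-behaved leading terms. Our conclusions in $t$ are asymptotic, like those of [1]. Convergence rates, and schedules in which $\epsilon$ decreases with $t$, are left for future work.

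## Appendix A. Proof of Corollary 1

We check Assumptions 1–4. Continuity in $q$ is clear for both rules. For Assumption 4, note that if $\alpha^\epsilon=\alpha+O(\epsilon^\delta)$, then

$$
\epsilon^{\alpha^\epsilon}=\epsilon^\alpha\exp\big(O(\epsilon^\delta|\log\epsilon|)\big)=\epsilon^\alpha\big(1+O(\epsilon^{\delta/2})\big), \tag{A.1}
$$

so $\epsilon^{\alpha^\epsilon}$ is power-like.

*Example 1.* All unilateral moves and all self-loops have positive probability, which gives Assumption 1. The entry $K^\epsilon(a,a';q)$ is the sum, over agents $i$ with $a'_{-i}=a_{-i}$, of the terms

$$
\frac1n\,\frac{\epsilon^{-q_i(a')}}{\sum_{a_i''}\epsilon^{-q_i(a_i'',a_{-i})}}.
$$

Such a term lies between $\epsilon^{\alpha_i}/(n|\mathcal A|)$ and $\epsilon^{\alpha_i}/n$, where $\alpha_i=\max_{a_i''}q_i(a_i'',a_{-i})-q_i(a')$. So Assumptions 2 and 3(b) hold with $R$ equal to the least of these $\alpha_i$, or to $\infty$ if the sum is empty. Assumption 4 follows from (A.1) and closure under sums and quotients.

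*Example 2.* From any state, all agents can change action and become discontent in one step. From an all-discontent state, every state, including itself, can be reached in one step. This gives Assumption 1.

Each entry is identically zero or a product of at most $3n$ factors of the forms

$$
\frac1{|\mathcal A_i|},\qquad\frac1{|\mathcal A_i|-1},\qquad\epsilon^\alpha,\qquad1-\epsilon^\alpha,
$$

where $\alpha$ is $c$ or $1-q_i(a')/(H+1)$. In both cases $\alpha\ge\beta:=1/(H+1)$. Hence $1-\epsilon^\alpha$ lies in $[1-\epsilon_0^\beta,1]$ and equals $1+O(\epsilon^\beta)$, uniformly in $q$. The first fact gives Assumptions 2 and 3(b). The second, together with (A.1), gives Assumption 4. ∎

## Appendix B. Auxiliaries

We include the standard proof of the tree formula.

**Lemma 2 ([16, Chapter 6, Lemma 3.1]).** *Let $K$ be an irreducible stochastic matrix on $\mathcal X$, and let $w(x)=\sum_{T\in\mathcal T(x)}\prod_{(y,z)\in T}K(y,z)$. Then $w$ is positive and proportional to the stationary distribution of $K$.*

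*Proof.* Irreducibility provides an $x$-tree of positive weight for each $x$. Fix $x$ and consider the directed graphs on $\mathcal X$, loops allowed, in which every vertex has exactly one outgoing edge and a path to $x$. Each has a unique cycle, which passes through $x$. Weight each graph by the product of $K$ over its edges.

Deleting the edge out of $x$ identifies these graphs with pairs consisting of an $x$-tree and an edge $x\to y$. Their total weight is therefore $w(x)\sum_yK(x,y)=w(x)$. Deleting instead the cycle edge into $x$ identifies them with pairs consisting of a $y$-tree and the edge $y\to x$. Their total weight is therefore also $\sum_yw(y)K(y,x)$. Hence $w=wK$. ∎
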